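# Beale's Method for the Sum of the *t* Largest Linear Forms Can Take Factorially Many Steps

Claude

*Autonomous unpublished manuscript*

SUMMARY

Beale's extension of the Simplex Method to the sum of the $t$ largest of $g$ linear forms in $n$ non-negative variables takes at most $(eg^2/n)^n$ steps of positive length when $g\ge n$. This bound is shown to be nearly attained. There are absolute constants $c_1,c_2$ such that, for large $n$, $g\ge c_1n$ and $1\le t\le g/2$, some problem requires at least $\{g^2/(c_1^2n)\}^{n-c_2\log n}$ steps under both the largest coefficient rule and the steepest edge rule. Its coefficients have polynomially many digits. In particular $O(n)$ forms can force $n!$ steps, although the equivalent linear programme has only $2^{O(n)}$ bases.

## 1. *Introduction*

In Section 4 of his paper, Beale (1955) gave a finite algorithm for minimizing the sum $C$ of the $t$ largest of $g$ linear forms $L_f(x_1,\ldots,x_n)$. He proposed it as an alternative to a linear programme with $\binom gt$ constraints. A much smaller programme is now known (Ogryczak & Tamir, 2003):

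$$\text{minimize } tu+\sum_f v_f,\quad\text{subject to } v_f\ge L_f(x)-u,\quad v_f\ge0,\quad x_j\ge0. \tag{1.1}$$

This has at most $2^{2g+n}$ bases, and one might suppose that Beale's method can do no worse than visit them all. We show that it can do far worse, even when $t=1$, and we determine its worst case to first order in the exponent when $g$ is at least a suitable multiple of $n$.

The nearest earlier results concern the ordinary Simplex Method. Klee & Minty (1972) and Goldfarb & Sit (1979) gave exponential examples for the largest coefficient and steepest edge rules, and Black (2024) treats many further rules. Amenta & Ziegler (1999) showed that in fixed dimension the number of steps can have the same order as the greatest possible number of vertices. Exponential examples for non-linear relatives of the method are given by Bach, Disser, Huiberts & Mosis (2025) and by Disser & Mosis (2026). All these paths have length at most exponential in the number of constraints. We know of no earlier analysis of the worst case of Beale's algorithm.

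Our example makes the algorithm carry out a computation. This idea is due to Disser & Skutella (2013), Adler, Papadimitriou & Rubinstein (2014) and Fearnley & Savani (2014), the last of whom drive a circuit by a clock. Counters underlie the lower bound of Friedmann (2011), and our use of a repeated cycle of pivots was suggested by cycling examples such as that of Hoffman (1953). The new feature is the amount that can be stored. A nonbasic variable in Beale's method is the difference of two forms, and it may stay nonbasic long after both have ceased to affect $C$. We use each such variable to hold one of about $g^2/n$ values.

In Section 2 we describe the method and obtain the upper bound.

In Section 3 we show that the method can be made to obey any list of instructions of a certain kind.

In Section 4 we give instructions for storing integers, and in Section 5 we assemble them into a counter and deduce the lower bound.

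In Section 6 the two bounds are compared.

## 2. *Outline of the Method, and an Upper Bound*

Linear forms may have constant terms. The only constraints are $x_j\ge0$, and the $x_j$ are called restricted variables.

At each stage there are $n$ independent linear forms, the nonbasic variables, which vanish at the current point. We begin at the origin with the $x_j$ nonbasic. In a step, one nonbasic variable is changed so as to reduce $C$, the others being held at zero. The change continues until a restricted variable falls to zero, and so becomes nonbasic, or until $C$ stops decreasing. In the second case two forms $L_v$ and $L_f$ cross at the $t^{\text{th}}$ place in order of magnitude, and the "free" variable $L_v-L_f$ becomes nonbasic. Free variables may be changed in either direction. A restricted variable is chosen only when no free variable is profitable.

Note that a step does not end merely because a different form becomes the $t^{\text{th}}$ largest; see Beale's (4.3) and (4.4). Even for $t=1$, therefore, the method differs from the Simplex Method applied to (1.1). Beale also allows the free variables to be exchanged for other differences of forms without moving the point. We count only steps of positive length.

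The choice among the eligible variables is left open by Beale. The *largest coefficient rule* takes the greatest initial decrease of $C$ per unit change in the variable. The *steepest edge rule* takes the greatest initial decrease per unit of Euclidean distance in the space of the $x_j$.

*Theorem 1.* If $g\ge n$, then under any rule the number of steps is at most

$$\binom{\binom g2+n}{n-1}\le\left(\frac{eg^2}{n}\right)^n. \tag{2.1}$$

*Proof.*—Every step lies on a line defined by the vanishing of $n-1$ of the $\binom g2+n$ forms $x_j$ and $L_v-L_f$. By convexity it ends at a minimum of $C$ on the feasible part of that line. Since $C$ decreases at every step, no line is used twice. The inequality follows from $\binom g2+n\le g^2$ and $\sum_{k\le n}\binom pk\le(ep/n)^n$ for $p\ge n$. ∎

## 3. *Making the Method Obey a Programme*

We first describe a process in $D$ unrestricted variables, which has no single objective function. A *position* is a point together with a list of $D$ independent linear forms that vanish there, called *ties*. The sign of a tie is immaterial. The *direction* of a tie is the displacement that raises it by 1 and keeps the other ties at zero. Lengths are measured with the ties of the initial position as rectangular co-ordinates.

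An *instruction* consists of a place in the list of ties, a finite set $G$ of forms called its *table*, and two further forms, its *clock* $R$ and its *indicator* $I$. To obey it we release the tie in the given place, and move along the line on which the others vanish so as to minimize the largest member of $G$. We then replace the released tie by the difference of the two largest members.

A *programme* has $m$ *routines*, the $j^{\text{th}}$ being a list of $P_j\ge1$ instructions. It runs for rounds $T=0,\ldots,N-1$, and in round $T$ one routine $j(T)$ is obeyed from beginning to end. Whenever an instruction is obeyed in round $T$ we require the following.

(*a*) The point moves, and at the new point exactly two members of $G$ are largest, one strictly falling and the other strictly rising along the line.

(*b*) $R=T$ both before and after the move.

(*c*) $I=0$ before the move and $I>0$ after it. Further, let $I$ be expressed in the ties held before the move. Any other tie that occurs has a coefficient strictly smaller in modulus than that of the released tie, and a direction at least as long.

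We also require:

(*d*) There is a form $R_0$ that equals the number of completed rounds whenever no routine is in progress. There are forms $\pi_j,\nu_j$ such that, at the start of each round $T\ge1$, $\pi_j$ is least only for $j=j(T-1)$ and $\nu_j$ is least only for $j=j(T)$.

Instructions in one routine that have the same table and the same clock may be grouped into a *class*. Instructions not so grouped are *private*. Let $q$ be the number of classes and let $P=\sum P_j$. Let $E$ be the total size of the tables, the table of a class being counted only once.

*Lemma 1.* Given a programme satisfying (*a*)–(*d*), there is a problem with $t=1$, with $n=D+2m+q+1$ variables and at most $E+8P+2m+2m^2+2n$ forms, whose minimum is finite and on which Beale's method takes more than $N$ steps under either rule.

*Proof.*—We lay down a path, and then construct $C$ so that the method follows it.

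*The path.* Give routine $j$ two new variables $y=(y_1,y_2)$, and consider the polygon with vertices $(i,i^2)$ for $i=0,\ldots,2P_j+1$. Taking suffixes modulo $2P_j+2$, let $\sigma_i^j$ be a form in $y$ that vanishes at vertices $i-1$ and $i$ and is at least 1 at the other vertices. At vertex $i$ the ties for $y$ are $\sigma^j_i$ and $\sigma^j_{i+1}$. We omit the index $j$ for the routine under discussion, and write

$$O_j=\sum_{l\ne j}(\sigma_0^l+\sigma_1^l).$$

Introduce also $q+1$ variables called *flags*, one for each class and one common to all private instructions. Between rounds every $y$ is at vertex 0 and every flag is zero.

A round consists of a departure, five moves for each instruction $k=1,\ldots,P_j$, and a return, which is omitted in the last round. Each move has an associated form $\Phi$, as shown below. Here $h$, $R_k$ and $I_k$ are the flag, clock and indicator of instruction $k$, and

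$$U=5(P+1),\qquad Q_k=UR_k+5k.$$

We put $\gamma_k=\sigma_{2k}+\sigma_{2k+1}$ for a private instruction, and $\gamma_k=0$ otherwise.

| Move | Motion | Tie released | New tie | $\Phi$ |
|---|---|---|---|---|
| departure | $y$ to vertex $1$ | $\sigma_0$ | $\sigma_2$ | $UR_0+5+K(\theta\sigma_1+O_j)$ |
| $(k,1)$ | $y$ to vertex $2k$ | $\sigma_{2k-1}$ | $\sigma_{2k+1}$ | $Q_k+1+I_k+K(\sigma_{2k}+\theta h)$ |
| $(k,2)$ | $h$ to $1$ | $h$ | $1-h$ | $Q_k+2+HI_k+K(\sigma_{2k}+\sigma_{2k+1})$ |
| $(k,3)$ | obey instruction $k$ | as instructed | as instructed | $UR_k+\frac52y_1+3+K\{\gamma_k+\theta(1-h)\}$ |
| $(k,4)$ | $h$ to $0$ | $1-h$ | $h$ | $Q_k+4+K(\theta\sigma_{2k}+\sigma_{2k+1})$ |
| $(k,5)$ | $y$ to vertex $2k+1$ | $\sigma_{2k}$ | $\sigma_{2k+2}$ | $Q_k+5+K\theta\sigma_{2k+1}$ |
| return | $y$ to vertex $0$ | $\sigma_{2P_j+1}$ | $\sigma_1$ | $UR_0+1+\delta(\pi_j+\nu_l)+K(\sigma_0+O_j+\theta\sigma_0^l)$ |

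There is a return form for every pair $(j,l)$, and the one associated with the return in round $T$ has $l=j(T+1)$. The form for $(k,3)$ is the same throughout a class, and is taken only once. Each $\Phi$ is constant along its own move; for $(k,3)$ this follows from (*b*).

The path has finitely many end points. We may therefore scale the indicators so that $I_k\ge5$ after instruction $k$ is obeyed, and choose $\delta>0$ so that always $|\delta(\pi_j+\nu_l)|<\frac12$. The constants $\theta\ge1$, $H\ge1$ and $K\ge\theta$ will be chosen in that order, and a small $\varepsilon>0$ last of all.

*The least form.* We claim that, for any $\theta$ and $H$ and all large $K$, the $\Phi$ associated with a move is strictly the least of the $\Phi$'s at the end of that move. At an end point the multiplier of $K$ in any $\Phi$ is either zero or at least 1, so we need only compare the forms in which it is zero. These are as follows, values being measured from $UT$.

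(i) After the departure: the forms for that move and for $(1,1)$, with values 5 and 6.

(ii) After $(k,1)$ or $(k,4)$: the forms for $(k,1)$, $(k,2)$, $(k,4)$ and $(k,5)$. In the first case $I_k=0$, and the form for $(k,i)$ has the value $5k+i$. In the second case $I_k\ge5$, so the first two exceed $5k+5$ while the last two are unchanged.

(iii) After $(k,2)$ or $(k,3)$: the forms for $(k,2),\ldots,(k,5)$. Since $y_1=2k$, the values are $5k+2,\ldots,5k+5$ in the first case. In the second case the first of them has risen to at least $5k+7$.

(iv) After $(k,5)$: its own form, with value $5k+5$, and the form for $(k+1,1)$, with value $5k+6$. If $k=P_j$ the latter is replaced by the return forms of routine $j$, whose values exceed $U\ge5k+5$.

(v) After the return: all departure forms and all return forms. The return forms are the smaller, and (*d*) selects the right one.

This proves the claim.

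*The objective.* Put $\lambda=K/\theta$. For each $\Phi$ of type $(k,3)$ take the forms

$$-\Phi+\varepsilon L,\qquad L\text{ in the table of instruction }k. \tag{3.1}$$

For every other $\Phi$, with new tie $w$, take the two forms

$$-\Phi\pm\tfrac12\varepsilon\lambda w. \tag{3.2}$$

Let $C$ be the largest of all these. By the *scaled ties* we mean the ties of the programme, together with $\lambda$ times the ties of the polygons and flags.

For small $\varepsilon$, the claim and (*a*) show that exactly two forms are largest at the end of each move. As their $\Phi$ is constant along the move, one of them is falling and the other rising. The end point is therefore the unique minimum of $C$ on the line, and $C$ decreases strictly all the way to it. Hence, if the nonbasic variables are $\varepsilon$ times the scaled ties and the method releases the intended one, it makes exactly the intended move. The nonbasic variables are then again $\varepsilon$ times the scaled ties.

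*The choice of variable.* Let $v_1,\ldots,v_n$ be the scaled ties after the first departure, $v_n=\lambda\sigma_2$ being the one just formed. The restricted variables of the problem will be

$$x_i=1+v_i/\Lambda,$$

where $\Lambda$ is so large that all $x_i>\frac12$ along the path. Thus no restricted variable interrupts a move, and distances in $x$ are proportional to distances in $v$.

In the co-ordinates $v$, the directions of the scaled ties have lengths independent of $\theta$, $H$ and $K$. Choose $\Gamma\ge1$, independently of these three constants, so that at every end point:

- these lengths lie between $1/\Gamma$ and $\Gamma$;
- each $\Phi$, without its terms in $K$ and $H$, has coefficients of modulus at most $\Gamma$ in the scaled ties.

The second requirement can be met because $\lambda\ge1$.

Consider the end of a move other than the last, with associated form $\Phi$, and let $v$ be a scaled tie. When the nonbasic variable $\varepsilon v$ is changed in the better direction, $C$ decreases at the rate

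$$\varepsilon^{-1}\,|\partial\Phi/\partial v|+O(1)\qquad(\varepsilon\to0).$$

So it suffices to show that the tie to be released next has strictly the greatest coefficient in $\Phi$ in modulus, both as it stands and after division by the length of its direction.

Except after $(k,2)$, inspection of the table shows that the term in $K$ gives this tie a coefficient of at least $\theta^2$, and any other tie a coefficient between 0 and $\theta$. We therefore choose $\theta$ so that

$$\theta^2-\Gamma>\Gamma^2(\theta+\Gamma).$$

After $(k,2)$ the coefficients differ from those of $HI_k$ by at most $\theta+\Gamma$, and (*c*) gives what is needed when $H$ is large. Neither choice depends on $K$.

*The start.* It remains to lead the method from the origin to the end of the first departure. Let $p_k$ be the point with $x_1=\cdots=x_k=1$ and the other $x_i$ zero, so that we must go from $p_0$ to $p_n$. Let $J$ exceed $1+|\Phi|$ for every $\Phi$, at all the $p_k$ and along the path. Add to (3.1) and (3.2) the constant $-J$, which makes the minimum finite, and the forms

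$$J(n-i-4nx_{i+1})\pm\tfrac12\varepsilon v_i,\qquad i=0,\ldots,n-1, \tag{3.3}$$

where $v_0=0$. Along the path the first term of (3.3) is below $-J$, so for small $\varepsilon$ nothing there is altered. Near $p_k$, for $k<n$, we have

$$C=J(n-k-4nx_{k+1})+\tfrac12\varepsilon|v_k|.$$

The only profitable change at $p_k$ is thus to increase $x_{k+1}$. This step ends at $p_{k+1}$ and makes $\varepsilon v_{k+1}$ nonbasic. For $k+1<n$ the two forms responsible are those of (3.3) with $i=k+1$, and for $k+1=n$ they are those of the first departure.

The method therefore reaches $p_n$ with the required nonbasic set, and then follows the path. Counting the forms completes the proof. ∎

## 4. *Storing Integers*

Fix an integer $\alpha\ge2$. A *bank* consists of $r$ *registers* $z_1,\ldots,z_r$ and five *selectors* $s_0,\ldots,s_4$. It is *at rest* when $s_0=1$ and the other selectors are zero. Each variable has its own place in the list of ties. Initially the ties are the $z_i$ together with $\mu(s_0-1),\mu s_1,\ldots,\mu s_4$, where $\mu$ is a large constant. We shall operate on one bank at a time, all the others being at rest.

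Let $\ell$ be a constant or a form in the registers of other banks. To *set* a variable $x$ to $\ell$ is to release the tie of $x$ with the table $\pm\frac12(x-\ell)$, multiplied by $\mu$ if $x$ is a selector.

Only one other kind of table is needed. Put $\Delta=7\alpha^2$, let $M$ be a positive integer, and define

$$\begin{aligned}
B_b&=\alpha b\,s_0+4r^2\Delta\sum_{p=1}^{b}(s_2-p\alpha s_1), &&0\le b<M,\\
A_{ia}&=z_i-(a-\alpha)s_0+\sum_{p=1}^{a}(s_3-ps_1), &&1\le i\le r,\quad 0\le a\le2\alpha,\\
S_i&=z_i+\Delta\{2s_4-(2i+1)s_1\}, &&1\le i\le r.
\end{aligned} \tag{4.1}$$

The table $G(M)$ consists of these $M+r(2\alpha+2)$ forms, each diminished by $\frac12(z_1+\cdots+z_r)$. The economy of the construction lies in the sharing of the $B_b$ among all the registers of the bank.

A register is *clear* if its tie is $z_i+\Delta$. The clear registers will always be the last ones in their bank. We use three operations.

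- CLEAR$(i)$, applied to the last register that is not clear. Set $s_0$ to 0, then $z_i$ to $-\Delta$, then $s_0$ to 1.
- ZERO$(i)$, applied to the first clear register. Set $z_i$ to 0.
- LINK$(i,\ell,\ell')$, applied to the first clear register, when all earlier registers owe their ties to LINK with the same $M$. Set $s_0,\ldots,s_4$ in turn to $0,1,\ell,\ell',i$. Release the tie of $z_i$ with the table $G(M)$. Then set the selectors back to rest, one at a time.

In LINK, the value of $\ell$ must be $v+\frac12$ for an integer $v$ with $0\le v<\alpha M$, and that of $\ell'$ must be a non-integer between 0 and $2\alpha+1$. We call $b=\lfloor v/\alpha\rfloor$ the *address* of $z_i$, and put $a=\lfloor\ell'\rfloor$.

*Lemma 2.* The middle instruction of LINK increases $z_i$ and satisfies (*a*). The new tie is $A_{ia}-S_j$, where $z_j$ is the last earlier register with address $b$, or $A_{ia}-B_b$ if there is none. Hence at rest

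$$z_i=\beta+a-\alpha, \tag{4.2}$$

where $\beta=z_j$ or $\beta=\alpha b$ respectively.

*Proof.*—We use induction on $i$, and evaluate (4.1) just before the instruction.

The terms $s_2-p\alpha s_1$ are at least $\frac12$ for $p\le b$, and at most $-\frac12$ for $p>b$. So $B_b\ge B_0=0$, and $B_b$ exceeds every other $B$ by at least $2r^2\Delta$.

The sum occurring in $A_{ja'}$ has modulus at most $2\alpha(2\alpha+1)<\Delta$. It is greatest only for $a'=a$, and is then non-negative. It follows that

$$0<S_j-A_{ja'}<2r\Delta\qquad\text{for all } j<i \text{ and all } a'. \tag{4.3}$$

Let $j_1<\cdots<j_k$ be the earlier registers with some address $b'$. Their ties equate $B_{b'}$ to one of the $A_{j_1a'}$, then $S_{j_1}$ to one of the $A_{j_2a'}$, and so on. By (4.3), $S_{j_k}$ is strictly the largest among $B_{b'}$ and the forms of these registers, and it is less than $B_{b'}+2r^2\Delta$. The forms of the clear registers are all negative. So the unique largest form in (4.1) is the $S_j$ or $B_b$ named in the lemma. Call it $F$.

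When the tie of $z_i$ is released, no other variable moves. As $z_i$ increases, the members of $G(M)$ belonging to register $i$ rise at rate $\frac12$, and all the others fall at rate $\frac12$. The unique largest rising member comes from $A_{ia}$. The minimum is therefore reached when $A_{ia}=F$. Putting the selectors at rest in this equation gives (4.2). ∎

*Lemma 3.* If $\mu$ is large enough, every instruction in these operations satisfies (*a*), and has an indicator satisfying (*c*).

*Proof.*—By Lemma 2, the tie of a register $z_i$ that is not clear always has the form

$$z_i-z_j-(\text{a homogeneous form in the selectors}), \tag{4.4}$$

where either $j<i$ or the term $z_j$ is absent. If it is present we call $j$ the parent of $i$. The ties of a bank at rest involve only its own variables. Hence only the bank being operated on can move, and $\ell$ stays constant while a variable is being set to it.

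Selectors alternate between zero and positive values. ZERO takes $z_i$ from $-\Delta$ to 0. In the middle instruction of CLEAR$(i)$ all the selectors vanish, so (4.4) gives $z_1=\cdots=z_i=0$, and $z_i$ goes from 0 to $-\Delta$. Every setting therefore moves the point, and (*a*) holds.

With the exception of the middle instruction of CLEAR, each instruction always releases the same form and changes it in the same sense. That form, suitably signed, serves as the indicator. In the exceptional case take

$$I=-z_i+(z_1+\cdots+z_{i-1})/2r,$$

which goes from 0 to $\Delta$. By (4.4), each of $z_1,\ldots,z_i$ is the sum of its own tie, the ties of its ancestors, and a form in the selectors. So the tie of $z_i$ has coefficient $-1$ in $I$. The tie of an earlier register has coefficient $k/2r$ or $k/2r-1$, for some $1\le k<r$. The ties of the selectors have coefficients proportional to $1/\mu$, which are less than 1 in modulus when $\mu$ is large.

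Finally, the direction of the tie of $z_i$ changes $z_i$ alone, and has length 1. The direction of each of the other ties changes one of the rectangular co-ordinates by 1, and so has length at least 1. ∎

A bank with $r=M=1$ will be called a *working bank*. If the value of $\ell$ is a non-integer between $-\alpha$ and $\alpha+1$, then CLEAR$(1)$ followed by LINK$(1,\frac12,\alpha+\ell)$ leaves $\lfloor\ell\rfloor$ in its register. We call this *computing* $\lfloor\ell\rfloor$.

Now let $v$ be a form in the registers of other banks, whose value is an integer with $0\le v<\alpha M$. To *store* $v$ in $z_i$, when the earlier registers have been stored in the same way, we use a working bank reserved for the purpose, with register $u$:

$$\text{LINK}(i,v+\tfrac12,\alpha+\tfrac12);\quad\text{compute }u=\lfloor v-z_i+\tfrac12\rfloor;\quad\text{CLEAR}(i);\quad\text{LINK}(i,v+\tfrac12,u+\alpha+\tfrac12).$$

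By (4.2) the first operation gives $z_i=\beta$. Any earlier register with address $b$ holds an integer between $\alpha b$ and $\alpha b+\alpha-1$, so both $\beta$ and $v$ lie in this range. Thus $|v-\beta|<\alpha$, the remaining operations are admissible, and $u=v-\beta$. The last operation gives $z_i=\beta+u=v$.

To *fill* a bank, we clear $z_r,\ldots,z_1$ and then store integers in $z_1,\ldots,z_r$. If one clock serves throughout, the $2r$ instructions that use this bank's table $G(M)$ can be made a class, the rest being private. Filling a bank then takes $O(r)$ instructions, one class, and tables of total size $O(M+r\alpha)$.

## 5. *A Counter*

A bank cannot be read while it is being filled, and yet the clock must show the number of the round at all times. We meet this difficulty by using banks of geometrically increasing size. When one of them has to be altered, the contents of all the smaller ones are known, and they can hold a temporary copy.

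Given an integer $\rho\ge2$, define

$$\rho=\rho_m>\cdots>\rho_0=1\quad\text{by}\quad\rho_{j-1}=\lfloor2\rho_j/3\rfloor,$$

and put $\rho_{-1}=0$. Then $m\le\log_{3/2}\rho$ and $\sum\rho_j\le3\rho$. For $j=0,\ldots,m$, let bank $j$ have

$$r_j=\rho_j-\rho_{j-1}=\lceil\rho_j/3\rceil$$

registers. We have $r_1=r_0=1$, and

$$r_j\le r_{j-1}+r_{j-2}\qquad(j\ge2). \tag{5.1}$$

For the right-hand side is a positive integer, and equals

$$\rho_{j-1}-\rho_{j-3}\ge\tfrac59\rho_{j-1}\ge\tfrac{10}9(r_j-1).$$

We also take three working banks.

For $j\ge1$, the registers of bank $j$ are the digits, to base $W_j=\alpha^2r_j$, of a number $V_j=\sum_iW_j^{i-1}z_i$. Between rounds $0\le V_j<Z_j$, where $Z_j=W_j^{r_j}$. Put $N_j=Z_1\cdots Z_{j-1}$ and

$$R_0=\sum_{j=1}^mN_jV_j.$$

The programme will count from $R_0=0$ to $R_0=N$, where $N=N_{m+1}-1$.

Let $j(T)$ be the least $j\ge1$ with $V_j<Z_j-1$ at the start of round $T$. Writing $R'=\sum_{l>j}N_lV_l$, we then have

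$$T=R'+N_j(V_j+1)-1.$$

Routine $j$ has three stages, and banks are filled with $M=\alpha r_j$, so that $\alpha M=W_j$.

*Stage 1.* Fill banks $j-1$ and $j-2$ (only bank 0 if $j=1$) with the $r_j$ digits of $V_j+1$, and with zeros in any registers left over. There is room by (5.1). In terms of the registers of bank $j$, the $i^{\text{th}}$ digit is $z_i+\kappa_{i-1}-W_j\kappa_i$, where

$$\kappa_p=\Big\lfloor\Big(\tfrac32+\sum_{k\le p}W_j^{k-1}z_k\Big)\Big/W_j^{p}\Big\rfloor .$$

Indeed $\kappa_p$ is 1 if the first $p$ digits all equal $W_j-1$, and is 0 otherwise. The quantity being rounded is a non-integer in $(0,\frac32]$. We compute $\kappa_{i-1}$ and $\kappa_i$ in two of the working banks just before storing the digit, the third being reserved for $u$. The clock for the whole stage is $R'+N_j(V_j+1)-1$.

*Stage 2.* Fill bank $j$ with the digits just stored. The clock is $R'+N_jV^*-1$, where $V^*$ is the form in the registers of the smaller banks that gives the stored number.

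*Stage 3.* In each of the banks $0,\ldots,j-1$, clear all the registers and then apply ZERO to each. The clock is $R'+N_jV_j-1$.

In each stage the clock equals $T$, and involves only banks that are not operated on during that stage. So (*b*) holds, while (*a*) and (*c*) hold by Lemma 3. The routine increases $R_0$ by 1.

For the rest of (*d*), observe that $j(T-1)$ is the least $j\ge1$ with $V_j>0$ at the start of round $T$. Since $N+1\ge Z_j$ for every $j$, we may take

$$\pi_j=-(N+1)^{-j}\,V_j,\qquad\nu_j=-(N+1)^{-j}\,(Z_j-1-V_j).$$

We now measure the programme. It has $D=\rho+5(m+1)+18$ variables and $q=3m-1$ classes. Routine $j$ has $O(\rho_j)$ instructions, and tables of total size $O(\alpha\rho_j)$. Lemma 1 therefore yields a problem with

$$\rho+10m+23\ \text{ variables, and at most }\ c_0\alpha\rho\ \text{ forms}, \tag{5.2}$$

where $c_0$ is an absolute constant. Also $r_j\ge i/3$ for each of the $r_j$ integers $i$ with $\rho_{j-1}<i\le\rho_j$. Hence the number of steps is at least

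$$N+1=\prod_{j=1}^m(\alpha^2r_j)^{r_j}\ \ge\ \rho!\left(\frac{\alpha^2}3\right)^{\rho-1}\ge\ \left(\frac{\alpha^2\rho}{3e}\right)^{\rho-1}. \tag{5.3}$$

*Theorem 2.* There are positive absolute constants $c_1,c_2,n_0$ with the following property. Let $n\ge n_0$, $g\ge c_1n$ and $1\le t\le g/2$. Then there are $g$ linear forms in $n$ non-negative variables such that the sum of the $t$ largest has a finite minimum, and Beale's method, started at the origin with either the largest coefficient rule or the steepest edge rule, takes at least

$$\left(\frac{g^2}{c_1^2\,n}\right)^{n-c_2\log n} \tag{5.4}$$

steps. The coefficients are rational, and each has a number of digits bounded by a polynomial in $n$ and $\log g$.

*Proof.*—Take

$$c_1=18c_0,\qquad\rho=n-23-10\lceil\log_{3/2}n\rceil,\qquad\alpha=\lfloor g/(2c_0n)\rfloor\ge9 .$$

By (5.2) we obtain a problem for $t=1$ with at most $n$ variables and at most $g/2$ forms. We have $\alpha\ge g/(4c_0n)$, and $\rho\ge n/2$ for large $n$. So $\alpha^2\rho/3e\ge g^2/(c_1^2n)$, and (5.3) gives (5.4).

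Next add $t-1$ distinct constants greater than the value of $C$ at the origin. They remain the $t-1$ largest forms throughout the work, so the steps are unaltered. Make up the number of forms to $g$ with distinct constants below $-J$. Make up the number of variables to $n$ with variables that occur in no form.

It remains to bound the digits. The numbers in (4.1), and in the clocks, indicators and forms $\ell,\ell',\pi_j,\nu_j$, have polynomial length, since $\log N=O(n\log g)$. Every point of the path, every direction, and every expression of a form in the current ties is found by solving one system of at most $n$ linear equations, whose rows are the ties themselves. By Cramer's rule these quantities have polynomial length, uniformly along the path, and so do the non-zero differences between them.

The constants $\mu,\delta,\Gamma,\theta,H,K,\Lambda,J,\varepsilon$ and the scale of the indicators are fixed in number. Each has only to be large or small enough in relation to these quantities and to the constants chosen before it. They too may therefore be taken to be rationals of polynomial length. ∎

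## 6. *Comparison of the Bounds*

Let $F(g,n,t)$ be the greatest number of steps under either one of the two rules, and suppose that $n\ge n_0$, $g\ge c_1n$ and $t\le g/2$. Theorems 1 and 2 give

$$\log F=\{1+o(1)\}\,n\log(g^2/n)\qquad(n\to\infty),$$

uniformly in $g$ and $t$. If also $\log g\le n/\log n$, then $F^{1/n}$ lies between two constant multiples of $g^2/n$. In this range, merely counting the possible lines gives the right answer to within a constant factor per variable.

Two special cases may be noted. If $g=\lceil c_1n\rceil$, then (5.4) is at least $n^{n-c_2\log n}$, which exceeds $n!$ for large $n$. On the same problem, any form of the Simplex Method that does not repeat a basis solves (1.1) in $2^{O(n)}$ steps.

If instead $n\ge n_0$ is fixed and $g$ grows, then $F$ lies between constant multiples of $g^{2n-2c_2\log n}$ and $g^{2n-2}$. For $t=1$ the region above the graph of $C$ is a polyhedron of dimension $n+1$ with at most $g+n$ facets. By the upper bound theorem of McMullen (1970) it has $O(g^{\lceil n/2\rceil})$ vertices. For large $n$ the number of steps can thus be nearly the fourth power of the greatest possible number of vertices.

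The lower bound is proved for the two rules named, and does not exclude a better rule for Beale's method. It does not depend on degeneracy in the ordering of the forms: at the end of every step counted, exactly two forms share the $t^{\text{th}}$ place. It arises from carrying the line search past changes in the $t^{\text{th}}$ largest form while retaining the old free variables.
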